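# Secret Sum Computation with Any Number of Wiretapped Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secret sum computation, the destination of a directed acyclic network must recover the sum of real source signals, while the signals on a set of wiretapped edges must be independent of that sum. Edges have unlimited capacity, and nodes have no local randomness. For i.i.d. Gaussian sources, Li and Li conjectured that feasibility is equivalent to a connectivity condition, and proved sufficiency for at most two wiretapped edges. We prove the conjecture for any number of wiretapped edges, using an explicit linear scheme. We then determine the infimum of the information leaked about the sum, in every network, for sources that have a joint density and are either independent or have a density that is positive almost everywhere. It equals the information carried by the partial sums over the components cut off from the destination. A single nonlinear scheme comes arbitrarily close to this value for all wiretap sets at once, except those that leave exactly one source connected to the destination.

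## I. Introduction

In network coding [2], intermediate nodes may mix the signals they receive. This is especially useful when the destination needs only the sum of the sources [3], [4]. Motivated by sensor networks and federated learning, Li and Li [1] asked when a sum of i.i.d. Gaussian signals can be delivered exactly, without local randomness, so that the signals on a given set $\tilde E$ of edges are independent of the sum.

They conjectured the following answer. Delete the edges in $\tilde E$, and all edges that the sources can reach only through $\tilde E$. Then secret computation is possible if and only if every source is still connected to the destination, ignoring edge directions. They proved necessity, and proved sufficiency for $|\tilde E|\le 2$ by a case analysis on node labels. We are not aware of a later result for $|\tilde E|\ge3$.

This paper proves the conjecture and extends it to networks that violate the condition and to other source distributions. Let $Z$ be the sum. Let $L$ list the partial sums over the components that the deletion separates from the destination.

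1. For independent Gaussian sources and any $\tilde E$, a linear scheme leaks exactly $I(Z;L)$, and no scheme leaks less (Theorems 1 and 2). The conjecture follows.
2. For nondegenerate correlated Gaussian sources, the infimum of the leakage is again $I(Z;L)$, and linear schemes approach it. They attain it under an explicit non-cancellation condition (Theorem 3).
3. For any joint density and any $\epsilon>0$, a nonlinear scheme recovers $Z$ exactly and leaks at most $I(Z;L)+\epsilon$ (Theorem 4). This is optimal up to $\epsilon$ if the sources are independent or the density is positive almost everywhere.

### A. Arithmetic Network Coding

The scheme that proves the conjecture is an arithmetic network code [5] of the kind used in [1]. Each edge carries one real number, and each node performs linear operations. The coefficients come from a signed flow on a suitably chosen spanning forest, and can be found with $O(|E|)$ arithmetic operations.

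### B. Unknown Wiretapped Edges

In secure network coding [6], the designer usually knows only a family of possible wiretap sets. The scheme in Theorem 4 serves all wiretap sets simultaneously, apart from those that leave exactly one source connected to the destination. An example shows that this exception cannot be dropped. The scheme depends on the source distribution and sends an infinite sequence of symbols on each edge, so it is a feasibility result rather than a practical code.

### C. Other Related Works

Rates for secure function computation over finite alphabets, with random keys at the sources, are studied in [7]–[10]. The model of Bai, Guang and Yeung [8] is the closest to ours, since it protects only the computed function. Undirected connectivity also governs secret message transmission in directed networks when nodes have private randomness [11], [12].

We use several known ideas. Additive sharing is the standard tool for private summation, and its relation to graph connectivity appears, for example, in [13]. Codes based on flow conservation, with one balancing edge per node, are used for secret transmission in [14]. The use of source data in place of encoder randomness appears in [15]. The near-uniformity of the fine digits of a continuous variable goes back to Poincaré; see [16]. Our converse sharpens that of [1] using the classical fact that public discussion leaves independent observations conditionally independent [17], [18].

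Section II gives an example, and Section III sets up the model. Sections IV, V and VI treat independent Gaussian, correlated Gaussian and general continuous sources. The converse is proved in the Appendix.

## II. Motivating Example

Take sources $s_0,\dots,s_3$ holding i.i.d. $N(0,1)$ signals $X_0,\dots,X_3$, relays $u_1,u_2,u_3$, and a destination $d$. Relay $u_j$ has in-neighbors $s_{j-1}$ and $s_j$, and a wiretapped edge to $d$. There is also an edge $(s_0,d)$.

Send one unit of flow from each source to $d$ along the undirected path
$$s_3-u_3-s_2-u_2-s_1-u_1-s_0-d,$$
counting flow against the direction of an edge as negative. The flows on the seven edges are $1,-1,2,-2,3,-3,4$. Each source sends on each of its edges its signal times the flow, and each relay adds its inputs. The destination receives
$$X_3-X_2,\qquad 2(X_2-X_1),\qquad 3(X_1-X_0),\qquad 4X_0 .$$
These add up to $X_0+X_1+X_2+X_3$. The first three are the wiretapped signals. They are uncorrelated with the sum, and hence jointly independent of it.

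In this scheme, the covariance of each signal with the sum equals the flow on its edge. Not every flow can be realized in this way. For instance, a relay with zero flow on every incoming edge cannot produce outgoing flows $+1$ and $-1$. We will show that a suitable spanning forest always avoids this obstruction.

## III. Problem Formulation

We follow the model of [1]. A network is a finite, weakly connected directed acyclic graph $(V,E)$ with at least one edge and a unique node $d$ of out-degree zero. The set of nodes of in-degree zero is $S$, and $m:=|S|$. Source $s\in S$ holds a real random variable $X_s$. Write $X=(X_s)_{s\in S}$ and $Z=\sum_sX_s$.

In a *coding scheme*, the signal $Y_e$ on an edge $e=(v,w)$ is a measurable function of the inputs of $v$, with values in a standard Borel space. The input of a source $s$ is $X_s$, and the inputs of any other node are its incoming signals. The destination must compute $Z$ almost surely from its inputs. A scheme is *linear* if each $Y_e$ is a single real linear combination of the inputs. It is *two-dimensional linear* if each edge carries two such combinations.

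Given wiretapped edges $\tilde E\subseteq E$, the eavesdropper sees $T:=(Y_e)_{e\in\tilde E}$. The *leakage* is $I(Z;T)$, and a scheme is *secret* if its leakage is zero.

A directed path is *safe* if it avoids $\tilde E$; paths of length zero are allowed. A node is *live* if some source reaches it by a safe path. The secrecy closure of [1] is
$$\mathrm{scl}(\tilde E):=\tilde E\cup\{(u,v)\in E:\ u\text{ is not live}\}.$$
Let $G^\circ$ be the graph $(V,E\setminus\mathrm{scl}(\tilde E))$, with connectivity understood in the undirected sense. Nodes that are not live are isolated in $G^\circ$.

Let $C_0$ be the component of $d$, and let $C_1,\dots,C_k$ be the other components that contain a source. Put
$$S_i:=S\cap C_i,\qquad L_i:=\sum_{s\in S_i}X_s,\qquad L:=(L_1,\dots,L_k).$$
Thus $Z=L_0+\dots+L_k$, and $S_0$ may be empty. Conjecture 1 of [1] states that, for i.i.d. $N(0,1)$ sources, a secret scheme exists if and only if $k=0$.

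For each live node $v\notin S$, fix a *parent edge* $p(v)=(u,v)\notin\tilde E$ with $u$ live. Following parent edges backwards from a live node $v$ leads to a source, its *root* $r(v)$. For a source $s$, we have $r(s)=s$.

For a vector $\mu$ and a set $B$ of indices, write $\mu(B):=\sum_{v\in B}\mu_v$.

## IV. Independent Gaussian Source Signals

We begin with a converse, stated generally enough for the later sections. Its proof is in the Appendix.

**Theorem 1 (Converse).** *Suppose the sources are independent, or have a joint density that is positive almost everywhere. For every coding scheme and every $\tilde E\subseteq E$, the vector $L$ is almost surely a function of $T$. In particular, $I(Z;T)\ge I(Z;L)$.*

The next theorem contains the conjecture.

**Theorem 2 (Any number of wiretapped edges).** *Let $X_s\sim N(0,\sigma_s^2)$ be independent, with $\sigma_s>0$, and let $\tilde E\subseteq E$. The minimum leakage over all coding schemes is*
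$$\frac12\log\frac{\sum_{s\in S}\sigma_s^2}{\sum_{s\in S_0}\sigma_s^2},\tag{1}$$
*read as $\infty$ if $S_0=\emptyset$, and a linear scheme attains it. In particular, a secret scheme exists if and only if $k=0$, and it can then be taken linear.*

*Sketch of the proof.* We extend the parent edges to a spanning forest of $G^\circ$, and route a flow to $d$ on this forest. If the flow on the parent edge of $v$ is zero, then the side of that edge containing $v$ has neither a source nor the destination, so the flow vanishes on all edges leaving $v$. Otherwise, $v$ can produce any required covariance by scaling the signal on its parent edge. One outgoing edge carries a correction that preserves the sum.

For the full proof we construct a slightly more general scheme. Call $\mu\in\mathbb R^S$ *balanced* if $\mu(S_i)=0$ for $i=1,\dots,k$. Call a balanced $\mu$ *regular* if, for each $i\in\{0,\dots,k\}$, one of the following holds:

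- $\mu$ vanishes on $S_i$;
- $\mu(B)\ne0$ for every nonempty $B\subseteq S_i$, except $B=S_i$ when $i\ge1$.

When $Y_e$ is linear in $X$, let $Y_e(\mu)$ denote its value at $X=\mu$.

**Lemma 1.** *Let $\mu$ be balanced.*

*(a) If $\mu$ is regular, there is a linear coding scheme with $Y_e(\mu)=0$ for all $e\in\tilde E$.*

*(b) If on each $S_i$ the vector $\mu$ either vanishes or has no zero entry, there is a two-dimensional linear coding scheme with the same property.*

*Proof.* The parent edges form a forest. Indeed, at most one of them enters each node, so an undirected cycle of parent edges would be a directed cycle. Extend them to a forest $F$ consisting of one spanning tree for each component of $G^\circ$.

Define supplies $\beta_s:=\mu_s$ for $s\in S$, $\beta_d:=-\mu(S_0)$, and $\beta_v:=0$ otherwise. Every component has total supply zero. Deleting an edge $e\in F$ splits its tree into a tail side and a head side. Let $\varphi_e$ be the total supply on the tail side, and let $\varphi_e:=0$ for $e\notin F$. In particular, $\varphi$ vanishes on $\tilde E$. At every node $v$,
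$$\sum_{e\text{ leaving }v}\varphi_e-\sum_{e\text{ entering }v}\varphi_e=\beta_v.\tag{2}$$
To see this, note that each edge of $F$ at $v$ contributes minus the supply on its side not containing $v$. These sides partition the rest of the tree, whose total supply is $-\beta_v$.

We first prove (a). Set $\pi_v:=\mu_v$ for a source, $\pi_v:=\varphi_{p(v)}$ for any other live node, and $\pi_v:=0$ for a node that is not live.

**Claim 1.** *If $\pi_v=0$, then $\varphi_e=0$ for every edge $e$ leaving $v$.*

A node that is not live meets no edge of $F$, so suppose $v$ is live and lies in $C_i$. If $\mu$ vanishes on $S_i$, then $\varphi$ vanishes on $C_i$ and there is nothing to prove.

Otherwise, call the elements of $S_i$, together with $d$ if $i=0$, the *terminals*. Their total supply is zero. By regularity, no nonempty proper subset of the terminals has total supply zero; for a subset containing $d$, apply regularity to its complement. In particular, every source in $C_i$ has nonzero supply, so $v\notin S$.

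Since $F$ contains all parent edges, the tail side of $p(v)$ contains the terminal $r(v)$. This side has supply $\pi_v=0$, so it contains every terminal. If $e\in F$ leaves $v$, then the head side of $e$ lies within the head side of $p(v)$, and so contains no terminal. Hence $\varphi_e=0$, proving the claim.

We now define the scheme. At a node $v\neq d$, let $J_v$ be the sum of its inputs, and let
$$A_v:=\begin{cases}X_v/\pi_v,& \pi_v\ne0,\ v\in S,\\ Y_{p(v)}/\pi_v,&\pi_v\ne0,\ v\notin S,\\ 0,&\pi_v=0.\end{cases}$$
Choose any edge $g(v)$ leaving $v$, whether wiretapped or not. On its outgoing edges, node $v$ sends
$$Y_e:=\varphi_eA_v\quad(e\ne g(v)),\qquad Y_{g(v)}:=J_v-\sum_{e\text{ leaving }v,\ e\ne g(v)}Y_e.\tag{3}$$
The outputs of each $v\ne d$ have the same sum as its inputs. Adding these identities over all $v\ne d$ shows that the inputs of $d$ sum to $Z$.

It remains to show that $Y_e(\mu)=\varphi_e$ for all $e$. Set $X=\mu$ and proceed in topological order. Suppose the assertion holds for the edges entering $v\neq d$. If $\pi_v\neq0$, then $A_v=1$. If $\pi_v=0$, then all outgoing flows vanish by Claim 1. In both cases, $Y_e=\varphi_e$ for the outgoing edges $e\ne g(v)$. By (2), $J_v$ equals the total outgoing flow, so $Y_{g(v)}=\varphi_{g(v)}$ as well. This proves (a).

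For (b), use (3) in the first coordinate, with a different choice of $A_v$. In each component where $\mu$ does not vanish, take $A_v:=X_{r(v)}/\mu_{r(v)}$, and pass this value along the parent edges in the second coordinate. Elsewhere the flows vanish, and we take $A_v:=0$. All remaining second coordinates, including those on $\tilde E$, are zero. The same induction applies. ∎

*Proof of Theorem 2.* Let $\mu_s:=\sigma_s^2$ for $s\in S_0$, and $\mu_s:=0$ otherwise. This vector is regular, and $\mu_s=\mathrm{Cov}(X_s,L_0)$. The scheme of Lemma 1(a) therefore satisfies
$$\mathrm{Cov}(Y_e,L_0)=Y_e(\mu)=0\qquad(e\in\tilde E).$$
The vector $L$ is also uncorrelated with $L_0$. By joint Gaussianity, $(T,L)$ is independent of $L_0$. Since $Z=L_0+L_1+\dots+L_k$, we obtain
$$I(Z;T)\le I(Z;T,L)=I(Z;L).$$
The right side equals (1), and Theorem 1 gives the matching lower bound. ∎

The scheme also applies to the noisy edges discussed in [1]. Suppose each edge adds independent $N(0,\tau^2)$ noise, with no power constraint. Since every node preserves the sum of its inputs, the destination obtains $Z$ with mean squared error $|E|\tau^2$. When $k=0$, the wiretapped signals remain independent of $Z$.

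## V. Correlated Gaussian Source Signals

With correlated sources, the individual signals outside $S_0$ may reveal more about $Z$ than $L$ does. We therefore route flow inside $C_1,\dots,C_k$ as well.

**Theorem 3 (Correlated sources).** *Let $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and suppose $S_0\ne\emptyset$. The infimum of the leakage over all coding schemes, and the infimum over linear schemes, both equal*
$$I(Z;L)=\frac12\log\frac{\mathrm{Var}(Z)}{\mathrm{Var}(Z\mid L)}.$$
*Let $\mu^*_s:=\mathrm{Cov}(X_s,\,Z-\mathbf E[Z\mid L])$. The infimum is attained by a linear scheme if $\mu^*$ is regular. It is attained by a two-dimensional linear scheme if, on each $S_i$, the vector $\mu^*$ either vanishes or has no zero entry.*

*Proof.* The lower bound is Theorem 1. For a nonzero $\mu\in\mathbb R^S$, put $D_\mu:=\mu^{\mathsf T}\Sigma^{-1}X$, so that $\mathrm{Cov}(X,D_\mu)=\mu$. If $T$ is linear in $X$ and vanishes at $X=\mu$, then $T$ is independent of $D_\mu$. Hence
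$$\mathrm{Cov}(Z-\mathbf E[Z\mid T],\,D_\mu)=\mathrm{Cov}(Z,D_\mu)=\mu(S),$$
and the Cauchy–Schwarz inequality gives
$$\mathrm{Var}(Z\mid T)\ge\frac{\mu(S)^2}{\mu^{\mathsf T}\Sigma^{-1}\mu}.\tag{4}$$

The variable $D_{\mu^*}=Z-\mathbf E[Z\mid L]$ is uncorrelated with $L$, so $\mu^*$ is balanced. Moreover,
$$\mu^*(S)=\mu^{*\mathsf T}\Sigma^{-1}\mu^*=\mathrm{Var}(Z\mid L)>0.$$
Thus the right side of (4) equals $\mathrm{Var}(Z\mid L)$ at $\mu=\mu^*$. The two statements about attainment now follow from Lemma 1.

Finally, each functional $\mu\mapsto\mu(B)$ required to be nonzero in the definition of regularity is nontrivial on the space of balanced vectors. The regular vectors therefore include the complement of finitely many hyperplanes in that space, and are dense in it. Apply Lemma 1(a) and (4) to regular vectors tending to $\mu^*$. ∎

**Corollary 1.** *Let $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and suppose $\mathrm{Cov}(X_s,Z)\ne0$ for every $s$. A secret scheme exists if and only if $\mathrm{Cov}(L_i,Z)=0$ for $i=1,\dots,k$.*

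*Proof.* Necessity follows from Theorem 1. If these covariances vanish, then $\mathrm{Cov}(L_0,Z)=\mathrm{Var}(Z)>0$, so $S_0\neq\emptyset$. Also $I(Z;L)=0$ and $\mu^*_s=\mathrm{Cov}(X_s,Z)\ne0$ for every $s$. Theorem 3 gives a secret scheme. ∎

## VI. General Continuous Source Signals

We now drop the Gaussian assumption. The quantities $T$, $L$ and $S_0$ below depend on $\tilde E$.

**Theorem 4 (Arbitrary densities and unknown wiretapped edges).** *Let $X$ have a joint density, and let $\epsilon>0$.*

*(a) There is a single coding scheme such that*
$$I(Z;T)\le I(Z;L)+\epsilon\tag{5}$$
*for every $\tilde E\subseteq E$ with $|S_0|\neq1$.*

*(b) For each $\tilde E$ with $|S_0|=1$, there is a coding scheme, depending on $\tilde E$, that satisfies (5).*

*Consequently, if in addition the sources are independent or the density is positive almost everywhere, then for every $\tilde E$ the infimum of the leakage is $I(Z;L)$.*

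*Sketch of the proof.* The destination receives increasingly accurate approximations of $Z$. Each is computed by additive sharing over all paths to $d$. The keys for the sharing are fine digits of the sources, taken so far out that they are nearly independent of $Z$, of $L$, and of everything used earlier. A small dither hides the rounding errors. The excess leakages of the successive stages add up to at most $\epsilon$.

*Proof of Theorem 4.* The last assertion follows from (a), (b) and Theorem 1. If $S_0=\emptyset$, then $Z$ is a function of $L$ and (5) is trivial. We therefore consider only sets $\tilde E$ with $S_0\neq\emptyset$. Call a source *free* (for $\tilde E$) if the set $S_i$ containing it has at least two elements. All distances between distributions are total variation distances.

We first describe how to add elements of $\mathbb Z_q$. Let $\Omega_s$ be the set of directed paths from $s$ to $d$, and let $\Omega:=\bigcup_s\Omega_s$. Suppose source $s$ holds a *share* $u_P\in\mathbb Z_q$ for each $P\in\Omega_s$. For each nonempty directed path $Q$ ending at $d$, the first edge of $Q$ carries the symbol
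$$y_Q:=\sum_{P\in\Omega:\ Q\text{ is a suffix of }P}u_P.$$
A source computes this as $u_Q$. Any other node computes it as $\sum_e y_{eQ}$ over its incoming edges $e$, where $eQ$ denotes concatenation. The symbols entering $d$ add up to $\sum_Pu_P$.

Let $\Lambda u$ be the list of symbols on $\tilde E$, and let $(\Gamma u)_s:=\sum_{P\in\Omega_s}u_P$. Both $\Lambda$ and $\Gamma$ are linear.

**Claim 2.** *Let $z\in\mathbb Z_q^S$ be supported on free sources, with $z(S_i)=0$ for $i=1,\dots,k$. There is $w\in\mathbb Z_q^\Omega$, supported on paths from free sources, such that $\Gamma w=z$ and $\Lambda w=0$.*

Call distinct sources $s,s'$ *linked* if they have safe paths $P,P'$ to a common node $v$. Linked sources are free. Choose any path $Q$ from $v$ to $d$, and let $w:=\mathbf 1_{PQ}-\mathbf 1_{P'Q}$. Then $\Gamma w=\mathbf 1_s-\mathbf 1_{s'}$. A suffix of $PQ$ or $P'Q$ that starts with a wiretapped edge is a suffix of $Q$, so $\Lambda w=0$.

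Next, $d$ is live because $S_0\ne\emptyset$. For a safe path $P$ from $r(d)$ to $d$, the vector $w:=\mathbf 1_P$ has $\Gamma w=\mathbf 1_{r(d)}$ and $\Lambda w=0$.

For each edge $(v,v')$ of $G^\circ$, the roots $r(v)$ and $r(v')$ are equal or linked. Hence any two sources in the same $S_i$ are joined by a chain of links. It follows that $z$ is an integer combination of the vectors $\mathbf 1_s-\mathbf 1_{s'}$ for linked pairs and, if $|S_0|\ge2$, the vector $\mathbf 1_{r(d)}$. This proves the claim.

**Claim 3.** *Let $s$ be free, let $U$ be a function of $X$ with finitely many values, and let $\kappa$ be a positive integer. Put $K_n:=\lfloor n\kappa X_s\rfloor\bmod\kappa$. As $n\to\infty$, the law of $(K_n,Z,L,U)$ converges in total variation to the product of the uniform law on $\mathbb Z_\kappa$ and the law of $(Z,L,U)$.*

Since $s$ is free and $S_0\ne\emptyset$, the linear forms $X_s,Z,L_1,\dots,L_k$ are linearly independent. So, on each event $\{U=a\}$, the pair $(X_s,(Z,L))$ has a sub-probability density $\rho_a(x,\theta)$. The distance in question is
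$$\frac12\sum_{a}\sum_{b\in\mathbb Z_\kappa}\int\left|\int\Big(\mathbf 1\{\lfloor n\kappa x\rfloor\equiv b \bmod\kappa\}-\frac1\kappa\Big)\rho_a(x,\theta)\,dx\right|d\theta .$$
The function in parentheses is bounded by $1$, has period $1/n$, and has mean zero. Its integral against any fixed integrable function tends to zero. This is immediate for indicators of bounded intervals, and follows in general by approximation in $L^1$. Dominated convergence in $\theta$ proves the claim.

*The scheme for (a).* The scheme has stages $j=1,2,\dots$, and each edge carries the sequence of its symbols from all stages. Let $N$ be the number of nonempty directed paths ending at $d$, and let $h$ be the binary entropy function. Choose increasing integers $M_j\ge4m$ such that, with $\delta_j:=2m/M_j$,
$$2\big(3N\delta_j\log M_j+h(\delta_j)\big)\le\epsilon2^{-j}.\tag{6}$$

In stage $j$, write $M=M_j$ and $q=M^3$. Source $s$ computes
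$$\xi_{j,s}:=\lfloor M^2X_s\rfloor\bmod q,\qquad K_{j,s}:=\lfloor n_{j,s}\,\kappa_{j,s}X_s\rfloor\bmod\kappa_{j,s},$$
where $\kappa_{j,s}:=Mq^{|\Omega_s|-1}$. Through a fixed bijection, it reads the key $K_{j,s}$ as a dither $R_s\in\{0,\dots,M-1\}$ together with all but one of its shares. It chooses the remaining share so that its shares add up to
$$x_s:=\xi_{j,s}+R_s \pmod q.$$
The shares are then sent as described above.

We choose the integers $n_{j,s}$ stage by stage, in a fixed order of the sources within each stage. When choosing $n_{j,s}$, let $U$ list all $\xi_{j',s'}$ with $j'\le j$ and all keys already defined. Take $n_{j,s}$ so large that the distance in Claim 3 is at most $1/M_j$ for every $\tilde E$ for which $s$ is free and $S_0\neq\emptyset$. There are only finitely many such sets, so this is possible.

*Recovery.* In stage $j$, the destination obtains the residue modulo $q$ of the integer
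$$\sum_s\big(\lfloor M^2X_s\rfloor+R_s\big),$$
which is within $mM$ of $M^2Z$. Let $\zeta_j$ be the representative of this residue in $(-q/2,q/2]$. For every value of $X$, we have $M^2|Z|+mM<M^3/2$ for all large $j$. From then on, $|\zeta_j/M_j^2-Z|\le m/M_j$. Hence the destination recovers $Z=\lim_j\zeta_j/M_j^2$ exactly.

*Leakage.* Fix $\tilde E$ with $|S_0|\ge2$. Let $T_j$ be the wiretapped symbols of stage $j$. Let $B_j$ list $Z$, $L$, all $\xi_{j',s}$ with $j'\le j$, and all keys from stages before $j$. Then $T_1,\dots,T_{j-1}$ are functions of $B_j$.

A source that is not free satisfies $X_s=L_i$ for some $i\ge1$. Its contribution to $T_j$ is therefore a function of $L$.

Replace the stage-$j$ keys of the free sources, from last to first, by uniform keys independent of everything else. Each replacement changes the joint law of $B_j$ and these keys by at most $1/M$. Hence the law of $(B_j,T_j)$ changes by at most $m/M$ in total.

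In this modified experiment, condition on $B_j$ and the dithers. The shares of the free sources are then uniform subject to the constraints $(\Gamma u)_s=x_s$. Translating these shares by the vector $w$ of Claim 2 changes $x$ to $x+z$ and leaves $\Lambda u$ unchanged. So the conditional law of $T_j$ depends only on $L$ and on the totals $x(S_i)$ with $i\ge1$ and $|S_i|\ge2$. These totals are
$$x(S_i)=\lfloor M^2L_i\rfloor-c_i+\sum_{s\in S_i}R_s\pmod q,$$
where $c_i\in\{0,\dots,|S_i|-1\}$ is determined by $B_j$.

Now average over the dithers. Shifting one uniform dither by $c_i$ changes its law by $c_i/M$. Replacing every $c_i$ by zero thus changes the conditional law of $T_j$ given $B_j$ by at most $m/M$. The resulting law $\nu_L$ depends only on $L$. Combining the two estimates, we find that in the actual scheme
$$\mathbf E\,\big\|P_{T_j\mid B_j}-\nu_L\big\|_{\rm TV}\le\delta_j.\tag{7}$$
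By convexity, (7) also holds with $P_{T_j\mid L}$ in place of $P_{T_j\mid B_j}$.

Two laws at distance $\delta$ on an alphabet $\mathcal T$ have entropies differing by at most $\delta\log|\mathcal T|+h(\delta)$, by maximal coupling and Fano's inequality. This bound is concave in $\delta$ and increasing on $[0,1/2]$. Here $|\mathcal T|\le q^N=M^{3N}$. Comparing both conditional entropies with $\mathbf E\,H(\nu_L)$, and using Jensen's inequality and (6), gives
$$I(B_j;T_j\mid L)=H(T_j\mid L)-H(T_j\mid B_j)\le\epsilon2^{-j}.$$
The chain rule and the continuity of mutual information along increasing $\sigma$-fields now give
$$\begin{aligned}
I(Z;T)&\le I(Z;L)+\sum_{j\ge1}I(Z;T_j\mid L,T_1,\dots,T_{j-1})\\
&\le I(Z;L)+\sum_{j\ge1}I(B_j;T_j\mid L)\ \le\ I(Z;L)+\epsilon .
\end{aligned}$$
This proves (a).

*The scheme for (b).* Let $S_0=\{s_0\}$. Then $s_0=r(d)$ has a safe path $P$ to $d$. In every stage, let $s_0$ put all of $x_{s_0}$ into the share $u_P$, and set its other shares to zero. The other sources act as before, and recovery is unchanged. The contribution of $s_0$ to $T_j$ is zero. So every source that is not free again contributes a function of $L$, and the same leakage analysis applies. ∎

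The connectivity condition of [1] therefore also governs arbitrary families of wiretap sets.

**Corollary 2.** *Suppose there are at least two sources, and they are independent and have densities. Let $\mathcal W$ be a family of subsets of $E$. The following are equivalent:*

1. *For every $\epsilon>0$, some coding scheme leaks at most $\epsilon$ to each $\tilde E\in\mathcal W$.*
2. *Every $\tilde E\in\mathcal W$ has $k=0$.*

*Proof.* If $k=0$, then $|S_0|=m\ge2$ and $I(Z;L)=0$, so Theorem 4(a) shows that 2 implies 1.

For the other direction, by Theorem 1 it suffices to show that $L_1$ is not independent of $Z$ when $k\ge1$. Let $\chi$ and $\psi$ be the characteristic functions of the independent variables $L_1$ and $Z-L_1$. If $L_1$ were independent of $Z$, then $\psi(t)=\chi(t)\psi(t)\chi(-t)$. This gives $|\chi|=1$ near zero, which is impossible since $L_1$ has a density. ∎

Neither restriction in Theorem 4(a) can be removed. Consider one source joined to $d$ by two disjoint paths, where the first edge of either path may be wiretapped. Both choices have $k=0$ and $|S_0|=1$. The two signals are functions of $Z$ that together determine $Z$, so at least one of them has infinite leakage.

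Now add a second source with a direct edge to $d$, and let $X_1,X_2$ be i.i.d. $N(0,1)$. Suppose a function of $X_1$ is independent of $X_1+X_2$. Then every event $A$ that it determines satisfies
$$\mathbf E\big[(\mathbf 1_A-\mathbf P(A))e^{itX_1}\big]\,e^{-t^2/2}=0\quad\text{for all }t.$$
By uniqueness of Fourier transforms, the function is almost surely constant. So no scheme is exactly secret against both choices, although Theorem 4(a) applies for every $\epsilon>0$.

For a single known $\tilde E$, we leave open whether the infimum in Theorem 4 is always attained.

## Appendix

### A. Proof of the Converse in Theorem 1

Under either hypothesis, the law of $X$ has the same null sets as a product probability measure. Both the recovery requirement and the assertion that $L$ is a function of $T$ are almost sure statements. We may therefore assume that the sources are independent. Write $X^{(i)}:=(X_s)_{s\in S_i}$ for $i=0,\dots,k$.

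Fix a topological order. The inputs of a live node $v\in C_i$ are functions of $X^{(i)}$ and of the wiretapped signals sent by nodes before $v$. The inputs of a node that is not live are functions of those wiretapped signals alone. Both statements follow by induction, since an edge $(u,v)$ is wiretapped, or has a tail that is not live, or joins two live nodes in the same component of $G^\circ$.

List the wiretapped edges as $e_1,e_2,\dots$ in the order of their tails. Then $Y_{e_j}$ is a function of $Y_{e_1},\dots,Y_{e_{j-1}}$ and at most one block $X^{(i)}$. Suppose the blocks are conditionally independent given $Y_{e_1},\dots,Y_{e_{j-1}}$. Conditioning further on a function of one block changes only the conditional law of that block, so the blocks remain conditionally independent. By induction, $X^{(0)},\dots,X^{(k)}$ are conditionally independent given $T$.

The output of the destination has the form $f(X^{(0)},T)$. Recovery means that
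$$\big(L_0-f(X^{(0)},T)\big)+L_1+\dots+L_k=0\quad\text{almost surely}.$$
For almost every value of $T$, these $k+1$ terms are conditionally independent and sum to zero. The product of their conditional characteristic functions is then identically $1$. Each factor has modulus $1$ everywhere, so each term is conditionally constant. Thus $L$ is almost surely a function of $T$. Under the original law of $X$, the data processing inequality gives $I(Z;T)\ge I(Z;L)$. ∎
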